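# How Many Networks Does It Take To Win A Game With A Short Planning Window?

Claude

*Autonomous unpublished manuscript*

## Abstract

Malik, Pacchiano, Srinivasan and Li showed that games satisfying their Effective Planning Window (EPW) condition can be learned sample efficiently. Their policy class contains a single network that always wins, yet their algorithm returns a separate network for every timestep of the horizon $H$. We ask how many networks a sample efficient learner has to return. For a fixed window and a fixed number $A$ of actions, the answer is $\Theta(\sqrt{H/\log H})$. More precisely, if the output may combine the recommendations of $m\ge A^2$ networks in any way, then the worst case sample complexity is $\exp(\Theta(AH/m^2))$, up to polynomial factors. If the output switches between the networks over time, or averages them, the complexity is $A^{\Theta(H/m)}$, and $\Theta(H/\log H)$ networks are needed. A simple rule achieves the quadratic saving: draw pairs of networks at random until the two agree. Our lower bounds hold even when every fatal mistake is punished immediately.

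## 1 Introduction

In many video games, a fatal mistake becomes visible within a few frames. Malik et al. [1] formalized this as the Effective Planning Window (EPW) condition. They proved that it permits sample efficient reinforcement learning (RL) with essentially any parametric policy class that contains a winning policy. Since the motivating classes are neural networks, we refer to members of the class as networks.

Their result has a curious feature. One network suffices to win, and practitioners usually deploy one. Their algorithm, however, returns $H-1$ networks, one per decision, so the learned agent grows linearly with the length of the game. This suggests the following question:

> **How many networks must a sample efficient learner return in order to win an EPW game, and how should they be combined?**

The obstacle to a small agent is that the state can record the agent's past actions. From these, the game can infer which networks are in use and set a trap on which only they err. Each trap rules out very few networks, so training makes little progress. An agent must therefore follow its networks without revealing which ones they are. We make this precise through the following contributions.

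- We give an algorithm that returns $m$ networks and a rule for combining them. For $m\ge A^2$, it uses $\exp(O(AH/m^2))$ trajectories, up to polynomial factors. For fixed $A$, it needs only $O(\sqrt H)$ networks to retain the $H^3$ dependence of [1].
- We show that the exponent $AH/m^2$ is optimal up to an absolute constant, among all ways of combining $m$ networks, including randomized ones with memory.
- We show that the output format of [1], in which each timestep is handed to one network, has complexity $A^{\Theta(H/m)}$. In that format, their number of networks is optimal up to a logarithm. Returning a single network takes exponentially many trajectories.

## 2 Related Work

**Short Planning Windows.** For fixed window and action set, the algorithm of [1] uses $\widetilde O(H^3k/\epsilon^2)$ trajectories, where $k$ is the number of parameters. Laidlaw et al. [2, 3] study the related effective horizon. Their algorithms also learn a separate predictor for each timestep. We know of no earlier sublinear upper bound, or any lower bound, on the number of networks needed under EPW.

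**Mixtures Of Policies.** Our training loop follows the reduction to online learning of Ross et al. [4, 5], applied to the loss of [1]. In online imitation learning, Li and Zhang [6] show that learners confined to the policy class can suffer linear regret, and they remedy this by averaging policies. They also study finite ensembles [7]. In our setting there is no expert to query, and averaging turns out to be quadratically wasteful.

**Fingerprinting & Adaptive Data Analysis.** A sample of size $m$ can answer about $m^2$ adaptively chosen statistical queries, and in general no more [8, 9, 10]. This is the source of our square root, and we borrow tools from both sides. Our upper bound uses leave-one-out stability, in the spirit of Feldman and Steinke [11] and Blanc [12]. Our main lower bound uses the interactive Tardos code [13, 14], in the form given by Steinke and Ullman [10]. Its unanimous test rounds come from [15], and splitting users into groups to exploit a large alphabet comes from [16]. We claim no novelty for the code, and reprove the properties we need. What we add is its realization as a fixed EPW game that hides its winning policy, together with a learner that matches the resulting exponent from delayed failures alone.

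## 3 Problem Formulation

### 3.1 Problem Statement

**Notation & Preliminaries.** We work in the setting of [1]. An MDP has states in $\mathbb R^d$, arranged in levels $0,\dots,H-1$, an initial state $s_0$, and $A\ge2$ actions. Entering a set $\mathcal F$ of failure states loses the game. Reaching level $H-1$ outside $\mathcal F$ wins it. The value $V$ of a policy is its probability of winning.

The policy class $\{\pi(\theta):\theta\in\Theta\}$ is *Regular* if $\Theta\subset\mathbb R^k$ lies in the Euclidean ball of radius $B$, and each action probability $\pi_s^a(\theta)$ is $\phi$-Lipschitz in $\theta$. As in [1], it contains the uniform policy $\pi(\theta_{\rm rand})$. An MDP and a Regular class form a *Generic Game* if some $\pi(\theta^\star)$ wins almost surely. A state is *safe* if $\pi(\theta^\star)$ wins almost surely from it.

The *EPW condition* with parameter $C\le H-1$ says that a state is safe whenever some policy in the class can lead from it to a non-failure state $C$ levels later. Write $H_0=H-1-C$. Because the uniform policy gives positive probability to every action, the condition has the following consequence:

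$$\text{From a state on level } t\le H_0 \text{ that is not safe, any play enters } \mathcal F \text{ by level } t+C \text{ almost surely.}\tag{1}$$

When $C=0$, every non-failure state is safe, and the condition then holds for every larger $C$ as well.

**Query Model.** The learner knows the class and $C$, but not the transitions. It plays $n$ episodes from $s_0$, observing the states and acting as it likes. It then returns a policy, which should satisfy $\mathbb E[V]\ge1-\epsilon$. By Markov's inequality, replacing $\epsilon$ with $\epsilon\delta$ gives $V\ge1-\epsilon$ with probability $1-\delta$. For fixed $A$ and $C$, a learner is *sample efficient* if $n$ is polynomial in $H,d,k,1/\epsilon$ and $\log(1+\phi B)$.

### 3.2 Ensembles And Schedules

We restrict only the policy that the learner returns.

**Definition 1 (Ensemble).** *An $m$-ensemble consists of members $\theta_1,\dots,\theta_m\in\Theta$ and a controller. At state $s$, the controller is shown the level and the distributions $\pi_s(\theta_1),\dots,\pi_s(\theta_m)$, and it chooses an action. It may use randomness and memory, and may depend arbitrarily on the training data.*

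The controller does not see $s$ itself. Otherwise it could simulate any number of networks, and counting them would be meaningless.

**Definition 2 (Schedule).** *An $m$-schedule is an $m$-ensemble in which each level is assigned in advance to one member. The action on that level is either sampled from the member's distribution or is the member's vote, meaning its most likely action under a fixed tie-breaking order.*

The algorithm of [1] returns an $(H-1)$-schedule. Averaging the members' distributions with fixed weights is equivalent to drawing a schedule at random. Lower bounds for schedules therefore apply to averaging too.

## 4 Main Results

We first give an algorithm whose cost is governed by how much the combining rule reveals about any one member. We then bound this quantity for three rules, and finally state matching lower bounds.

A *rule* $\rho$ maps a level $t$ and votes $b=(b_1,\dots,b_m)$ to a distribution $\rho_t(\cdot\mid b)$ supported on $\{b_1,\dots,b_m\}$. The ensemble *combined by* $\rho$ uses $\rho$ on levels below $H_0$, and follows the vote of its first member afterwards.

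**Definition 3 (Exposure).** *A rule $\rho$ has exposure at most $\lambda$ if, for each member $i$, there are reference distributions $\rho^i_t(\cdot\mid b)$ over all actions that do not depend on $b_i$ and satisfy*

$$\prod_{t<H_0}\ \max_b\ \sum_a\frac{\rho_t(a\mid b)^2}{\rho^i_t(a\mid b)}\le e^\lambda,\qquad\text{where } 0/0=0 .$$

Fix a maximal $\frac1{2A\phi}$-separated subset of $\Theta$, and let $\Pi$ be the set of deterministic policies given by the votes of its elements. The standard volume bound gives

$$\ln|\Pi|\le\Lambda:=k\ln(1+4A\phi B).$$

> **Algorithm 1.** Inputs: rule $\rho$ with references $\rho^i$, sample size $n$, step size $\eta$.
>
> 1. Let $\mu_1$ be uniform on $\Pi$.
> 2. For $j=1,\dots,n$:
>    - Draw $m$ members independently from $\mu_j$. Draw $i\in\{1,\dots,m\}$ and $t\in\{0,\dots,H_0\}$ uniformly.
>    - Play one episode, using $\rho^i$ on levels below $t$ and uniform actions afterwards.
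>    - If it enters $\mathcal F$ on a level $\tau$ with $t<\tau\le t+C+1$, set $L_j(\pi)=A^{\tau-t}\prod_{h=t}^{\tau-1}\mathbb I\{\pi(s_h)=a_h\}$. Otherwise set $L_j=0$.
>    - Set $\mu_{j+1}(\pi)\propto\mu_j(\pi)e^{-\eta L_j(\pi)}$.
> 3. Draw $j\in\{1,\dots,n\}$ uniformly. Return $m$ fresh independent draws from $\mu_j$, combined by $\rho$.

Training makes a random member reliable on trajectories that it did not influence. Low exposure ensures that it remains reliable on trajectories that it did influence.

**Theorem 1.** *Consider a Generic Game satisfying EPW with parameter $C$, and a rule with exposure at most $\lambda$. For $\epsilon\in(0,1)$, set*

$$\beta=\frac{\epsilon^2}{(C+1)m^2e^\lambda},\qquad \eta=\frac{\beta}{A^{C+1}},\qquad n=\left\lceil\frac{2HA^{C+1}\Lambda}{\beta^2}\right\rceil .$$

*Then Algorithm 1 returns an $m$-ensemble with $\mathbb E[V]\ge1-\epsilon$.*

The sample size is thus $e^{2\lambda}$ times a polynomial, and it remains to find rules of low exposure. Let $v_a$ be the number of votes for action $a$, and write $x_+=\max\{x,0\}$.

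**Proposition 1.**

*(a) The round robin rule, which follows the members in cyclic order, has exposure at most $\lceil H/m\rceil\ln A$.*

*(b) The square rule, which plays $a$ with probability proportional to $v_a^2$, has exposure at most $A(A+9)H/m^2$.*

*(c) Let $m\ge A^2$. The shifted square rule draws an integer $o$ uniformly from $[0,m/(2A)]$ at each step, and plays $a$ with probability proportional to $(v_a-o)_+^2$. It has exposure at most $52AH/m^2$.*

Both results are proved in Appendix A. The square rule can be run by drawing pairs of members, with replacement, until the two votes agree. A pair agrees with probability at least $1/A$, so each step costs at most $2A$ network evaluations on average, whatever $m$ is. The resulting policy is memoryless, and it is stationary apart from its last $C$ decisions.

To see why squaring helps, consider a lone dissenting member. Under averaging, it determines the action with probability $1/m$, and each such event helps the game identify it. Under the square rule, this probability is about $1/m^2$.

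The next two theorems show that the exponents in (a) and (c) cannot be improved. In both, the hard instance is a finite family of Generic Games over one Regular class. Every game in the family satisfies EPW with $C=0$, and $d,k,B,\phi$ are polynomial in $H,A,m$.

**Theorem 2.** *Let $H\ge3$. Put $G=\lfloor A/2\rfloor$ if $m\ge A^2$, and $G=1$ otherwise. There is such a family for which any learner that returns an $m$-ensemble with $\mathbb E[V]\ge7/8$ in every game must have*

$$n+1\ \ge\ \frac1{32m}\exp\left(\frac{G(H-2)}{8400\,m^2}\right).$$

**Theorem 3.** *Let $H\ge3$. There is such a family for which any learner that returns an $m$-schedule with $\mathbb E[V]\ge7/8$ in every game must have*

$$n+m\ \ge\ \tfrac18\,A^{\lfloor (H-2)/(1260m)\rfloor}.$$

The proofs are in Appendix B, and we have not optimized the constants. For fixed $A$ and $C$, each bound above is polynomial in $H$ exactly when its exponent is $O(\log H)$. This answers our question.

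**Corollary 1.** *Fix $A\ge2$ and $C\ge0$, and let $m=m(H)\le H$. EPW games admit a sample efficient learner returning $m$-ensembles if and only if $m=\Omega(\sqrt{H/\log H})$. They admit one returning $m$-schedules if and only if $m=\Omega(H/\log H)$.*

## 5 Discussion

A short planning window makes it easy to learn to win, but it does not make it easy to find the one network that wins. We determined how many networks must stand in for it. The number is nearly linear in the horizon if they are alternated or averaged, and about its square root if actions are chosen by pairwise agreement.

Several questions are left open. First, Algorithm 1 keeps a weight for every element of a net, so it is not computationally efficient. We do not know whether the minimization oracle of [1] suffices. Second, our dependence on the accuracy is $\epsilon^{-4}$, compared with $\epsilon^{-2}$ in [1], and we have not determined the dependence on $A$ when $m<A^2$. Third, our lower bounds are worst case over Regular classes. Particular architectures may allow smaller ensembles, and it would be useful to know which ones do.

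## A Upper Bound Proof

We state two lemmas, deduce Theorem 1 from them, and then prove the lemmas and Proposition 1.

For a non-failure state $s$ and $\pi\in\Pi$, let $f(s,\pi)$ be the probability that $\pi$, started at $s$, enters $\mathcal F$ within $C+1$ steps. For a distribution $\mu$ on $\Pi$, write $f(s,\mu)=\mathbb E_{\pi\sim\mu}f(s,\pi)$.

Draw members $\pi_1,\dots,\pi_m$ independently from $\mu$. Let $P$ be the joint law of the members and the trajectory of the ensemble combined by $\rho$. Let $Q_i$ be the same law with $\rho^i$ in place of $\rho$. Define

$$R_i(\mu)=\sum_{t=0}^{H_0}\mathbb E_{Q_i}\big[\mathbb I\{s_t\text{ is reached and safe}\}\,f(s_t,\mu)\big],\qquad R(\mu)=\frac1m\sum_{i=1}^mR_i(\mu).$$

**Lemma 1.** *For every $\mu$, we have $P(\text{the game is lost})\le m\sqrt{e^\lambda R(\mu)}$.*

**Lemma 2.** *With the parameters of Theorem 1, we have $\overline R:=\frac1n\sum_j\mathbb E\,R(\mu_j)\le(C+1)\beta$.*

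### A.1 Proof Of Theorem 1

By Lemma 1, Jensen's inequality and Lemma 2,

$$1-\mathbb E[V]\le m\sqrt{e^\lambda\overline R}\le m\sqrt{e^\lambda(C+1)\beta}=\epsilon.\qquad\blacksquare$$

### A.2 Proof Of Lemma 1

Let $E_i$ be the event that, for some $t<H_0$, the state $s_t$ is safe, $a_t=\pi_i(s_t)$, and $s_{t+1}$ is not safe. Enlarge $E_1$ to include the event that $s_{H_0}$ is safe and the game is lost. The state $s_0$ is safe, and $\rho$ only plays actions that receive a vote. So under $P$, a lost game lies in some $E_i$.

For $t<H_0$, Eq. (1) shows that the probability that action $\pi_i(s_t)$ leads to a state that is not safe is at most $f(s_t,\pi_i)$. From level $H_0$, the probability of losing is exactly $f(s_{H_0},\pi_1)$. Under $Q_i$, the trajectory up to level $H_0$ is independent of $\pi_i$. A union bound therefore gives $Q_i(E_i)\le R_i(\mu)$.

The density $dP/dQ_i$ is the product of the ratios $\rho_t/\rho^i_t$ at the actions played below level $H_0$. Given the members and the past, the second moment of each ratio under $Q_i$ is the sum in Definition 3. Each such sum is at least one, so the same bound covers steps after an early failure. Conditioning step by step gives $\mathbb E_{Q_i}[(dP/dQ_i)^2]\le e^\lambda$.

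By the Cauchy–Schwarz inequality, $P(E_i)\le\sqrt{e^\lambda R_i(\mu)}$. Summing over $i$ and using concavity of the square root proves the lemma. $\blacksquare$

### A.3 Proof Of Lemma 2

Some element of the net is within $\frac1{2A\phi}$ of $\theta^\star$. Let $\pi^\circ\in\Pi$ be its vote. This element gives the action $\pi^\circ(s)$ probability at least $1/A$, so $\theta^\star$ gives it probability at least $1/(2A)$. Hence $\pi^\circ$ leads from safe states to safe states almost surely, and $f(s,\pi^\circ)=0$ for safe $s$.

Call a state *doomed* if it lies on a level at most $H_0$ and is neither safe nor in $\mathcal F$. By Eq. (1), $f(s,\pi)=1$ for every doomed $s$ and every $\pi$. Moreover, a trajectory contains at most $C$ doomed states almost surely.

Given $t$ and a non-failure state $s_t$, importance weighting gives $\mathbb E[L_j(\pi)]=f(s_t,\pi)$. Write $D=H_0+1$. Let $z_j\le C$ be the expected number of doomed states under $Q_i$ with $\mu=\mu_j$, averaged over $i$. Conditionally on the earlier episodes,

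$$\mathbb E\,L_j(\pi^\circ)=\frac{z_j}D,\qquad\mathbb E\langle\mu_j,L_j\rangle=\frac{R(\mu_j)+z_j}D.\tag{2}$$

For nonnegative losses, the inequality $e^{-x}\le1-x+x^2/2$ yields the standard exponential weights bound

$$\sum_j\big(\langle\mu_j,L_j\rangle-L_j(\pi^\circ)\big)\le\frac\Lambda\eta+\frac\eta2\sum_j\langle\mu_j,L_j^2\rangle .$$

Since $L_j\le A^{C+1}$, we have $\eta L_j^2\le\beta L_j$. Take expectations, apply Eq. (2) and multiply by $D/n$. This gives

$$\overline R\le\frac{HA^{C+1}\Lambda}{\beta n}+\frac\beta2(\overline R+C)\le\frac\beta2(C+1)+\frac{\overline R}2,$$

where the last step uses the choice of $n$ and $\beta\le1$. Rearranging proves the lemma. $\blacksquare$

### A.4 Proof Of Proposition 1

For (a), let $\rho^i$ be uniform on the levels assigned to member $i$, and equal to $\rho$ elsewhere. At most $\lceil H/m\rceil$ factors in Definition 3 equal $A$, and the others equal one.

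For (b) and (c), first fix the offset $o$, which is zero in (b). Suppose member $i$ votes for $c$, and let $u_a$ count the other members' votes for $a$. Define

$$w_a=(v_a-o)_+^2,\qquad w'_a=(u_a-o)_+^2+\mathbb I\{u_a=o\},\qquad\kappa=\#\{a:u_a=o\}.$$

Let $W=\sum_aw_a$ and $W'=\sum_aw'_a$. The rule is $w/W$. We take the reference $w'/W'$, which does not depend on $c$. It is well defined because some $u_a$ is at least $o$.

For $a\ne c$, we have $w_a\le w'_a\le w_a+\mathbb I\{u_a=o\}$. Put $\Delta=w_c-w'_c$. If $u_c\le o$, then $\Delta=0$. Otherwise $x=u_c-o\ge1$, and $\Delta^2/w'_c=(2x+1)^2/x^2\le9$. Since $w_c^2/w'_c=w_c+\Delta+\Delta^2/w'_c$, in both cases

$$W'\le W-\Delta+\kappa,\qquad\sum_a\frac{w_a^2}{w'_a}\le W+\Delta+9 .$$

The terms in $\Delta$ cancel in the exponent when we multiply these bounds:

$$\sum_a\frac{(w_a/W)^2}{w'_a/W'}\le\Big(1+\frac{\kappa-\Delta}W\Big)\Big(1+\frac{\Delta+9}W\Big)\le\exp\Big(\frac{\kappa+9}W\Big).\tag{3}$$

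The Cauchy–Schwarz inequality gives $W\ge(m-Ao)^2/A$. With $o=0$ and $\kappa\le A$, this proves (b).

In (c), we have $W\ge m^2/(4A)$, and so $\kappa/W\le4A^2/m^2\le1$. The offset takes at least $m/(2A)$ values, and each action contributes to $\kappa$ for at most one of them. Thus $\mathbb E_o[\kappa]\le2A^2/m\le2$. Using $e^y\le1+2y$ on $[0,1]$, the average over $o$ of the right side of Eq. (3) is at most

$$e^{36A/m^2}\big(1+16A/m^2\big)\le e^{52A/m^2}.$$

The function $(p,q)\mapsto p^2/q$ is jointly convex, so this bound also holds once the rule and the reference are each averaged over $o$. Multiplying over the levels proves (c). $\blacksquare$

## B Lower Bound Proofs

Both constructions use a class consisting of $\pi(\theta_{\rm rand})$ and $N$ deterministic policies, indexed by distinct integers. We assign these policies distinct parameters in $\{0,1\}^k$, where $k=\lceil\log_2(N+1)\rceil$. The class is Regular with $\phi=1$ and $B=\sqrt k$, and in both constructions $k=O(AH)$.

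For each index $i$, there is a game $\mathcal M_i$ in which policy $i$ plays the role of $\theta^\star$. The games share their states, which record the level, a failure bit, and all random draws and actions so far. The action on level $0$ has no effect, which leaves $T=H-2$ decisions.

To keep the states short, we use limited independence. A *seed* is a uniform point $c\in[0,1)^{m+1}$, and it defines

$$U(i)=\sum_{j=0}^mc_j\,i^j \bmod 1 .$$

Any $m+1$ of the values $U(i)$ are independent and uniform. Indeed, the corresponding Vandermonde matrix is a nonsingular integer matrix, so it preserves the uniform measure on the torus. An episode uses $O(H+A)$ seeds, so $d=O((H+A)m)$.

The following lemma reduces each theorem to a statement about a fixed output.

**Lemma 3.** *Suppose the games can be coupled with a null MDP so that each null episode determines a set of at most $\nu$ indices, and the episode in $\mathcal M_i$ is identical for every $i$ outside this set. Suppose also that every allowed output that does not have policy $i$ as a member has value at most $v$ in $\mathcal M_i$. Then for any learner, $\mathbb E[V]\le v+(n\nu+m)/N$ in some $\mathcal M_i$.*

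*Proof.* Run the learner in the null MDP, and draw $i$ uniformly and independently. With probability at least $1-(n\nu+m)/N$, the index $i$ lies in none of the $n$ sets and is not a member of the output. On this event, the learner returns the same output in $\mathcal M_i$, where its value is at most $v$. $\blacksquare$

### B.1 Proof Of Theorem 2

Set

$$N=\Big\lfloor\tfrac1{10}e^{GT/(8400m^2)}\Big\rfloor,\qquad r=\Big\lceil\frac{6m}G\Big\rceil,\qquad p_0=\frac1{8r},\qquad\alpha=\frac1{10r},\qquad Z=\frac{\ln(10N)}\alpha .$$

The claim is trivial if $N=0$, so assume $N\ge1$. Since $G\le m$, we have $6\le r\le7m/G$, and therefore

$$\ln(10N)\le\frac{T}{1200\,mr}.\tag{4}$$

**Groups And Questions.** At the start of an episode, a seed places policy $i$ in group $\lfloor G\,U(i)\rfloor$. Each group $g$ owns two actions, written $(g,0)$ and $(g,1)$. Each group also has one open *question*, consisting of a fresh seed and an independent bias $p$.

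With probability $1/4$ each, $p$ is $0$ or $1$, and the question is then called a *quiz*. Otherwise $p=\sin^2\omega$, where $\omega$ is uniform on the acute angles with $p_0\le\sin^2\omega\le1-p_0$.

The question's seed gives policy $i$ the bit $x_i=\mathbb I\{U(i)<p\}$. Policy $i$ in group $g$ plays $(g,x_i)$, unless it has been *accused*, in which case it plays $(g,0)$.

**Scores.** Playing $(g,b)$ answers the question of group $g$, which is replaced by a fresh one if the game continues. The other questions stay open. If the answered question is not a quiz, then each unaccused policy $i$ in group $g$ adds

$$(2b-1)\,\frac{x_i-p}{\sqrt{p(1-p)}}-\alpha\tag{5}$$

to its score. Scores start at zero. Once a policy's score reaches $Z$, it is accused for the rest of the episode. The first term of Eq. (5) has absolute value at most $\sqrt{8r}$.

**Failures.** An *error* is an answer $b\ne p$ to a quiz, or an action owned by no group. An error leads to $\mathcal F$ unless it is forgiven. We consider three forgiveness conventions:

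- In the *strict* MDP, no error is forgiven.
- In the *null* MDP, errors are forgiven when more than $m$ policies are accused.
- In $\mathcal M_i$, errors are forgiven when more than $m$ policies are accused, or when policy $i$ is accused.

An unaccused policy never errs. Policy $i$ therefore wins from every non-failure state of $\mathcal M_i$, so EPW holds with $C=0$.

An episode of $\mathcal M_i$ can depart from the null episode only at an error that ends the null episode, and only if $i$ is among the at most $m$ policies accused at that time. The coupling in Lemma 3 thus holds with $\nu=m$.

We need two properties of the strict MDP, which hold for any fixed $m$-ensemble.

**Lemma 4.** *With probability at least $0.9$, only members of the ensemble are accused.*

**Lemma 5.** *The ensemble wins with probability at most $0.11$.*

Suppose policy $i$ is not a member. As long as only members are accused, $\mathcal M_i$ coincides with the strict MDP. The ensemble's value in $\mathcal M_i$ is therefore at most $0.21<1/4$.

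Lemma 3 now forces $(n+1)m/N\ge5/8$. Since $N\ge\frac1{20}e^{GT/(8400m^2)}$, the theorem follows. $\blacksquare$

### B.2 Proof Of Lemma 4

Draw each group's sequence of questions in advance, and fix a non-member $i$. Condition on the groups, the biases, the members' bits and the controller's coins. These determine all actions in the strict MDP. By $(m+1)$-wise independence, the bits of $i$ remain independent Bernoulli variables with the given biases.

The first term $X$ of Eq. (5) then has mean zero and variance one, and $|\alpha X|\le1$. Hence

$$\mathbb E\,e^{\alpha(X-\alpha)}\le(1+\alpha^2)e^{-\alpha^2}\le1 .$$

So $\exp(\alpha\cdot\text{score})$ is a nonnegative supermartingale started at one. By Ville's maximal inequality, $i$ is accused with probability at most $e^{-\alpha Z}=1/(10N)$. A union bound over $i$ finishes the proof. $\blacksquare$

### B.3 Proof Of Lemma 5

Repeated members and copies of $\theta_{\rm rand}$ tell the controller nothing extra, so we count only distinct indexed members.

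If $G=1$, the single group has at most $m\le r$ members. If $G>1$, then $r\ge12A$, and some group has more than $r$ members with probability at most $G(em/(Gr))^r\le G2^{-r}<0.01$. We condition on a grouping with at most $r$ members per group.

**One Question.** Condition on the history before a given question is opened. Let $x$ be the vector of its bits for the unaccused members of its group. Let $y=2b-1$ if the question is eventually answered with $b$, and $y=0$ if it is never answered.

Until it is answered, the question affects the play only through $x$. Hence $\mathbb E[y\mid p,x]=F(x)$ for some function $F$ with values in $[-1,1]$. Let $\psi(p)$ be the mean of $F$ when the bits are independent Bernoulli$(p)$ variables. Differentiating this polynomial gives

$$\mathbb E\Big[y\sum_i(x_i-p)\ \Big|\ p\Big]=p(1-p)\,\psi'(p).\tag{6}$$

Call the question *missed* if it is a quiz that is answered wrongly or never answered, and let $q$ be the probability of this event. Then

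$$\psi(1)-\psi(0)\ge2-2\,\mathbb P(y\ne1\mid p=1)-2\,\mathbb P(y\ne-1\mid p=0)=2-8q .$$

There are at most $r$ bits, so changing $p$ by $p_0$ changes $\psi$ by at most $2rp_0=1/4$. Thus $\psi(1-p_0)-\psi(p_0)\ge3/2-8q$.

Since $p_0\le1/48$, the range of $\omega$ has length $J\in[1.25,1.6]$. Also $dp/d\omega=2\sqrt{p(1-p)}$. By Eq. (6), the expected contribution of the question to the members' total score is at least

$$\frac1{2J}\int\sqrt{p(1-p)}\,\psi'(p)\,d\omega-\alpha r=\frac{\psi(1-p_0)-\psi(p_0)}{4J}-\frac1{10}\ge\frac1{10}-2q.\tag{7}$$

**All Questions.** In the strict MDP, only the last question of a group can be missed, so at most $G$ questions are missed. A score is frozen once it reaches $Z$, so it never exceeds $Z+\sqrt{8r}$. Let $K$ be the number of questions opened. Summing Eq. (7) over them gives

$$\frac{\mathbb E[K]}{10}\le m\big(Z+\sqrt{8r}\big)+2G\le mr\big(10\ln(10N)+3\big)\le12\,mr\ln(10N).$$

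By Eq. (4), $\mathbb E[K]\le T/10$. Winning requires $K\ge T$, which has probability at most $0.1$ by Markov's inequality. Adding the probability $0.01$ of a bad grouping proves the lemma. $\blacksquare$

### B.4 Proof Of Theorem 3

Let $\ell=\lfloor T/(1260m)\rfloor$. The claim is trivial if $\ell=0$, so assume $\ell\ge1$. Set $N=A^\ell$ and $p=6/T$. Identify the actions with the integers modulo $A$, and the indices with strings of $\ell$ digits in base $A$.

**The Games.** Each of the levels $1,\dots,T$ displays a fresh fair coin, a fresh uniform action $\sigma$ and a fresh seed. On heads, every indexed policy plays $\sigma$, and any other action leads to $\mathcal F$. On tails, action $0$ changes nothing, and the effect of other actions depends on the current phase. The game starts in the first phase.

1. *Selection.* Policies with $U(j)<p$ play $1$, and the others play $0$. A nonzero action fixes the set $Y=\{j:U(j)<p\}$, creates an empty string $z$, and starts the next phase.
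2. *Spelling.* A policy in $Y$ whose index begins with $z$ plays its next digit plus $\sigma$. All others play $0$. A nonzero action $a$ appends the digit $a-\sigma$ to $z$.
3. *Verdict.* As soon as $z$ has $\ell$ digits, the null MDP enters $\mathcal F$. The game $\mathcal M_i$ does so too, unless $z=i$. On later tails, all indexed policies play $0$ and actions have no effect.

Policy $i$ extends $z$ only when $z$ is a prefix of $i$, and only by its own next digit. It therefore wins from every non-failure state of $\mathcal M_i$, so EPW holds with $C=0$. An episode spells at most one index, so the coupling in Lemma 3 holds with $\nu=1$.

**The Value Of A Schedule.** Fix a schedule that does not have policy $i$ as a member. Suppose it uses $\theta_{\rm rand}$ on one of the levels $1,\dots,T$. On reaching that level, it fails with probability at least $\frac12(1-\frac1A)\ge\frac14$. Its value is then at most $3/4$.

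Otherwise, each level of the selection phase ends that phase with probability $p/2$. Call a level *late* if its member is assigned fewer than $40\ell$ of the subsequent levels up to $T$. There are at most $40m\ell$ late levels. We bound three events:

- Selection never ends. This has probability at most $e^{-pT/2}<0.05$.
- Selection ends on a late level. This has probability at most $20m\ell p$.
- The set $Y$ contains a second distinct member. By pairwise independence, this has probability at most $mp$.

The last two probabilities sum to at most $126m\ell/T\le0.1$.

Outside these events, $Y$ contains exactly one member $j$, which acts at least $40\ell$ more times. The other members never change $z$. Each turn of $j$ appends its next digit with probability $\frac12(1-\frac1A)\ge\frac14$, independently. Spelling $j$ thus takes at most $4\ell$ turns in expectation, and by Markov's inequality it finishes in time with probability at least $0.9$. Since $j\ne i$, the game is then lost. The value in this case is at most $0.05+0.1+0.1=1/4$.

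Lemma 3 therefore applies with $v=3/4$ and $\nu=1$, and it forces $(n+m)/N\ge1/8$. $\blacksquare$
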